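# Universal Approximation by B-EPGP Plane-Wave Features Is Undecidable for the Vector Laplace Equation on a Wedge

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary Ehrenpreis–Palamodov Gaussian Processes (B-EPGPs) are built from *features*: finite sums of plane waves, without polynomial factors, that satisfy a PDE and its boundary conditions exactly. On a halfspace, features can be computed symbolically. We show that a second wall makes the basic questions about them undecidable.

From any integer polynomial we construct a boundary value problem for the vector Laplace equation on a wedge of fixed angle. Its boundary conditions have order at most one and satisfy the Shapiro–Lopatinskii condition on each wall. If the polynomial has an integer zero, features are dense among the solutions that are smooth up to the boundary. Otherwise every feature is constant on the cross-sections of the wedge, and density fails. In dimension 28, no algorithm distinguishes the two cases.

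For the vector Laplace, Helmholtz, heat and wave equations in 14 variables, it is undecidable whether some feature varies on a cross-section. No computable function bounds the number of plane waves in the shortest such feature.

## 1 Introduction

Regression inside the solution set of a linear PDE requires a rich supply of exact solutions. For constant coefficients, plane waves provide one, and Gaussian weights turn them into a prior (Harkonen et al., 2023). B-EPGP (Huang et al., 2024; Anonymous, 2027) adds boundary conditions by grouping plane waves into finite sums whose boundary residuals cancel.

On a halfspace this approach has two guarantees. The sums are found by a symbolic computation before training. For operators $A_0(\partial')+\partial_n^2$ with Dirichlet or Neumann conditions, they approximate every smooth solution (Anonymous, 2027, Theorem 1). That work also treats systems and polyhedra through examples. A general theory for polyhedra would need an algorithm that finds the sums and a criterion for their density.

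We show that neither can exist in general, even for Laplace's equation with two walls. The reason is that a system of boundary conditions can count the reflections of a plane wave and do arithmetic with the count.

Our main contributions are:

1. We realize integer multiplication by Dirichlet, Neumann and oblique derivative conditions for a vector-valued unknown on a wedge.
2. We prove that the existence of a nontrivial feature is undecidable for the vector Laplace, Helmholtz, heat and wave equations, and that its length has no computable bound (Theorem 1).
3. For the vector Laplace equation, we construct problems where B-EPGP is either universal or has only trivial features, and no algorithm tells which (Theorem 2).

The construction is in Section 4, and the theorems are in Sections 5 and 6. Proofs are in Appendix A.

## 2 The Problem

Write points of $\mathbb R^n$, $n=r+3$, as $X=(x,y,s)$ with $s=(s_0,\dots,s_r)$. The domain and its walls are
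$$\Omega=\{|y|\le x/2\},\qquad \Gamma_\pm=\{y=\pm x/2,\ x\ge0\}.$$
The opening angle $\alpha$ satisfies $e^{\mathrm i\alpha}=(3+4\mathrm i)/5$. This number is not an algebraic integer, so $\alpha/\pi$ is irrational. For vector-valued $u$ we consider
$$A(\partial)u=0\ \text{ in }\Omega,\qquad B_\pm(\partial)u=0\ \text{ on }\Gamma_\pm. \tag{BVP}$$
The scalar operator $A$ acts on each component. It is the Laplace operator $\Delta$, the Helmholtz operator $\Delta+1$, or the heat or wave operator with time variable $s_0$. In each case $A=\partial_x^2+\partial_y^2+A_0(\partial_s)$.

We call the boundary conditions **triangular** if each wall carries exactly one condition per component, of one of two kinds:

- A derivative of that component vanishes, in an integer direction not tangent to the wall.
- That component equals an integer combination of earlier components.

For $A=\Delta$, triangular conditions satisfy the Shapiro–Lopatinskii condition on each wall, because each scalar condition on the diagonal does.

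A **feature** is a solution of (BVP) of the form
$$u(X)=\sum_{j=1}^L w_j\exp(X^\top z_j), \tag{Feature}$$
with distinct frequencies $z_j\in\mathbb C^n$ and nonzero complex vectors $w_j$. We call $L$ its **length**. A feature is **trivial** if it is independent of $x$ and $y$. Features form a vector space, which contains every B-EPGP sample and posterior mean, however the frequencies are trained.

Let $\mathcal S$ be the space of solutions that are smooth on the closed set $\Omega$. It carries the Fréchet topology of locally uniform convergence of all derivatives. We call B-EPGP **universal** for (BVP) if features are dense in $\mathcal S$.

## 3 Related work on plane waves in wedges and undecidability

Finite plane-wave sums in a wedge go back at least to the edge waves of Ursell (1952), whose mode number counts reflections. Dieker & Moriarty (2009) characterize, by an integrality condition on angles, when reflected Brownian motion in a planar wedge has a stationary density of this form. McCartin (2008) studies which polygons have trigonometric Dirichlet or Neumann eigenfunctions. These scalar problems have explicit answers, and our results rule out an algorithmic counterpart for systems.

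Huang et al. (2024) propose building features on polyhedra by reflecting frequencies from wall to wall, and observe that this need not terminate. Our lower bounds apply to every procedure. From the classical theory we borrow the reduction of a wedge problem to a difference equation in the angle, as in Malyuzhinets (1958). The resulting small divisors are familiar from the Goursat problem (Leray, 1974).

Reductions from Diophantine problems to differential equations appear in Adler (1969), Denef & Lipshitz (1984), Abramov & Petkovšek (2012) and Paramonov (2016); see Poonen (2014) for a survey. The standard encodings use nonlinearity or polynomial coefficients, or make the Diophantine polynomial the symbol of an operator on a torus. Here the PDE is fixed and classical, the domain has no periodicity, and the polynomial enters through zeroth-order boundary couplings. We know of no earlier undecidability result for the completeness of plane-wave solutions.

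## 4 Arithmetic by boundary conditions

Let $\sigma_\pm$ be the reflection in the hyperplane containing $\Gamma_\pm$. Then $\rho=\sigma_+\sigma_-$ rotates the $(x,y)$-plane by $2\alpha$. An orthogonal map $g$ acts on functions by $gu=u\circ g^{-1}$, so it sends the plane wave of frequency $z$ to that of frequency $gz$.

### 4.1 Programs

A **program** has inputs $m\in\mathbb Z^r$ and associated odd multipliers $\mu_l=2m_l+1$. It consists of indices $l_1,\dots,l_N\in\{1,\dots,r\}$ and integer linear forms $H_1,\dots,H_N,H_*$. It computes
$$V_0=1,\qquad V_i=\mu_{l_i}\,H_i(V_0,\dots,V_{i-1})\quad(1\le i\le N),$$
and it **accepts** $m$ if $V_N=H_*(V_0,\dots,V_{N-1})$. We write $V_i(m)$ and $H_i(m)$ for the resulting polynomials in $m$.

### 4.2 The boundary value problem of a program

The normal derivatives at $\Gamma_\pm$ are multiples of $\partial_\pm=\partial_x\mp2\partial_y$. For $1\le l\le r$, put $D_l=\partial_x-\partial_{s_l}$.

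The unknown has $4N$ components: $v_0,\dots,v_{N-1}$, followed by $c_i,f_i,g_i$ for $1\le i\le N$. We abbreviate $h_i=H_i(v_0,\dots,v_{i-1})$ and $v_N=H_*(v_0,\dots,v_{N-1})$. The boundary conditions are the following, and they are triangular.

| Component | On $\Gamma_+$ | On $\Gamma_-$ |
|---|---|---|
| $v_i$ | $\partial_xv_i=0$ | $\partial_xv_i=0$ |
| $c_i$ | $D_{l_i}c_i=0$ | $D_{l_i}c_i=0$ |
| $f_i$ | $f_i=h_i-c_i$ | $\partial_-f_i=0$ |
| $g_i$ | $\partial_+g_i=0$ | $g_i=f_i+h_i-v_i$ |

A plane wave in $h_i$ starts a chain of reflected waves in $f_i$. The chain is finite only if a wave in $c_i$ cancels it after some number $m$ of rotations. Every link of the chain then drives $g_i$ with the same phase. Thus $g_i$ is a finite sum only if $v_i$ cancels their total, which forces $v_i=(2m+1)h_i$.

**Proposition 1.** *Let $A$ be any of the four operators, and consider the boundary value problem of a program.*

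*(a) Suppose the program accepts $m$. Let $k\in\mathbb C\setminus\{0\}$, put $p_l=-k\sin(2m_l\alpha)$ for $l\ge1$, and choose $p_0$ with $A(0,k,p)=0$. With $E=\exp(ky+p^\top s)$, there is a feature such that*
$$v_i=V_i(m)\,E,\qquad c_i=H_i(m)\,(-\rho)^{m_{l_i}}E .$$

*(b) For every nontrivial feature there is an accepted $m$ such that the feature has length at least $2|m_{l_i}|$ whenever $H_i(m)\neq0$.*

We prove this in Appendix A.2.

## 5 Existence and length of features

We use the following refinement of the negative solution of Hilbert's tenth problem (Matiyasevich, 1970), due to Sun (2021): *no algorithm decides whether an integer polynomial in 11 variables has a zero in $\mathbb Z^{11}$.*

**Theorem 1** (Lower bound for features). *Let $A$ be the Laplace, Helmholtz, heat or wave operator. From $P\in\mathbb Z[\xi_1,\dots,\xi_q]$ one can compute triangular conditions on $\Omega\subset\mathbb R^{q+3}$ such that a nontrivial feature exists if and only if $P$ has an integer zero. Every nontrivial feature has length at least*
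$$2\min\{\|\xi\|_\infty:\ \xi\in\mathbb Z^q,\ P(\xi)=0\}.$$
*For $n=14$, the existence of a nontrivial feature is therefore undecidable, and no computable function of the boundary conditions bounds the length of the shortest one.*

The proof is in Appendix A.3.

The lengths are already large for $n=5$. The least positive zero of $P=\xi_1^2-5^{2j+1}\xi_2^2+1$ satisfies $\xi_1+5^j\sqrt5\,\xi_2=(2+\sqrt5)^{5^j}$ (Lagarias, 1980). This gives systems of fixed size, with coefficients of $O(j)$ bits, whose shortest nontrivial feature has at least $4^{5^j}$ plane waves.

The number of walls is optimal. If only one of the two hyperplanes is a wall, the orbit decomposition in Appendix A.2 splits every feature into features of length at most two. The existence of such a feature is a first-order statement over $\mathbb C$, which quantifier elimination decides.

## 6 Universal approximation

The features in Proposition 1 have only countably many directions of propagation. For a suitable program, they nevertheless approximate every smooth solution.

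**Theorem 2** (Undecidability of universal approximation). *Let $A=\Delta$. From $P\in\mathbb Z[\xi_1,\dots,\xi_q]$ one can compute triangular conditions on $\Omega\subset\mathbb R^{2q+6}$ for which $\mathcal S$ is infinite dimensional and the following holds.*

1. *If $P$ has an integer zero, B-EPGP is universal.*
2. *If $P$ has no integer zero, every feature is trivial. Moreover, $\mathcal S$ contains a solution with first component $y$, and every feature differs from it by at least $1$ at one of the points $(2,\pm1,0)$.*

*For $n=28$, no algorithm decides which case holds.*

We prove Theorem 2 in Appendix A.5. The program is designed so that one zero of $P$ yields a polynomial family of accepted inputs. Equidistribution then shows that no nonzero continuous functional on $\mathcal S$ annihilates the corresponding features.

## 7 Conclusions and limitations

The symbolic construction behind B-EPGP does not extend to an algorithm for general systems on polyhedra, and its universal approximation theorem does not extend to a decidable criterion. Both obstructions occur with two walls, Laplace's equation, and boundary conditions of order at most one. Theorem 2 also shows that B-EPGP can be universal when the wall reflections generate an infinite group.

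**Limitations.** The unknown is vector-valued, and we do not claim that the dimensions 14 and 28 are minimal. The space $\mathcal S$ excludes solutions that are singular at the edge. The obstruction concerns plane-wave features: in Theorem 2, polynomial solutions are dense in both cases. We do not address the halfspace conjecture of Anonymous (2027).

## A Mathematical background and proofs

### A.1 The reflection calculus

A function is *entire* if it extends holomorphically to $\mathbb C^n$. The operator $A$ commutes with $\sigma_\pm$. At either wall, $Aw=0$ expresses the second normal derivative through tangential derivatives, so an entire solution with zero Cauchy data vanishes. Applying this to the even and odd parts of an entire solution $w$ gives
$$w|_{\Gamma_\pm}=0\iff\sigma_\pm w=-w,\qquad \partial_\pm w|_{\Gamma_\pm}=0\iff\sigma_\pm w=w. \tag{1}$$
We also use the identities
$$(1+\rho)\sigma_-=\sigma_+(1+\rho),\qquad(1+\rho^{-1})\sigma_+=\sigma_-(1+\rho^{-1}), \tag{2}$$
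in which every side equals $\sigma_++\sigma_-$.

**Lemma 1.** *The operators $1+\rho^{\pm1}$ are bijections of the space of entire functions. Let $v_i,c_i$ be entire solutions of $Aw=0$ with $\partial_xv_i=0$ and $D_{l_i}c_i=0$. They belong to exactly one entire solution of the boundary value problem, whose other components are determined by*
$$(1+\rho)f_i=(1+\sigma_+)(h_i-c_i),\qquad(1+\rho^{-1})g_i=2f_i+(1+\sigma_-)(h_i-v_i). \tag{3}$$

*Proof.* Each monomial $(x+\mathrm iy)^a(x-\mathrm iy)^bs^\gamma$ is an eigenvector of $1+\rho^{\pm1}$, with eigenvalue $1+e^{\mp2\mathrm i(a-b)\alpha}$. This is a nonzero Gaussian integer divided by $25^{|a-b|}$, so its modulus is at least $25^{-a-b}$. Dividing Taylor coefficients by these eigenvalues preserves entire functions. This proves bijectivity.

By (1), the conditions on $f_i$ say that $\sigma_-f_i=f_i$ and $(1+\sigma_+)(f_i-h_i+c_i)=0$. Then $\sigma_+f_i=\rho f_i$, and the first equation in (3) follows.

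Conversely, let $f_i$ be the entire solution of that equation. By (2), $\sigma_-f_i$ solves it too, so $\sigma_-f_i=f_i$. Applying $A$ and using injectivity gives $Af_i=0$. Both boundary conditions now follow from (1).

For $g_i$, exchange the walls and use $(1+\sigma_-)f_i=2f_i$. ∎

### A.2 Proof of Proposition 1

For $m\in\mathbb Z$, define the Laurent polynomial
$$K_m(\rho)=\frac{1-(-\rho)^m}{1+\rho}.$$
It has $|m|$ terms, and $K_m(-1)=m$.

**(a)** Acceptance gives $v_N=V_N(m)E$. Put $F_i=H_i(m)K_{m_{l_i}}$. The Laurent polynomial $2F_i+H_i(m)-V_i(m)$ vanishes at $\rho=-1$, so it equals $(1+\rho^{-1})G_i$ for a Laurent polynomial $G_i$. By (2), the finite sums
$$f_i=(1+\sigma_-)F_i(\rho)E,\qquad g_i=(1+\sigma_+)G_i(\rho)E$$
satisfy (3). Lemma 1 shows that we have a feature.

**(b)** Write frequencies as $(\zeta,p)$ with $\zeta=(\zeta_x,\zeta_y)\in\mathbb C^2$. The group generated by $\sigma_\pm$ fixes $p$ and $\zeta_x^2+\zeta_y^2$. Rotation by a nonzero integer multiple of $\alpha$ fixes no $\zeta\ne0$. Hence a sum of plane waves supported on one $\rho$-orbit with $\zeta\neq0$ can be identified with a Laurent polynomial in $\rho$.

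By (1), all conditions can be written using derivatives and reflections. Since distinct exponentials are linearly independent, the part of a feature supported on one orbit of the group is again a feature. We may therefore assume that the feature is nonzero and supported on a single orbit $\mathcal O$ with $\zeta\ne0$.

The sums $\partial_xv_i$ and $D_{l_i}c_i$ are odd under both reflections, and so are invariant under $\rho$. They are finite and the $\rho$-orbits are infinite, so they vanish. Thus the frequencies of $v_i$ have $\zeta_x=0$, those of $c_i$ have $\zeta_x=p_{l_i}$, and (3) holds.

*Case 1: no point of $\mathcal O$ has $\zeta_x=0$.* Then all $v_i$ and $h_i$ vanish, and (3) gives
$$(1+\rho)(1+\rho^{-1})g_i=-2(1+\sigma_+)c_i .$$
Let $\kappa$ be the reflection $y\mapsto-y$. The planar frequencies of $c_i$ lie in a set $\{\zeta,\kappa\zeta\}$. Those of $(1+\sigma_+)c_i$ therefore lie in the two pairs
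$$\{\zeta,\ \sigma_+\kappa\zeta\},\qquad\{\kappa\zeta,\ \sigma_+\kappa(\kappa\zeta)\}.$$
The map $\sigma_+\kappa$ is rotation by $\alpha$, so the members of a pair lie on different $\rho$-orbits.

On each $\rho$-orbit, $(1+\sigma_+)c_i$ is thus a Laurent polynomial with at most two terms and a double zero at $-1$. Such a polynomial is zero. Hence $c_i$ vanishes on the hyperplane containing $\Gamma_+$, and $D_{l_i}c_i=0$ gives $c_i=0$. By Lemma 1 the feature is zero, a contradiction.

*Case 2: $\mathcal O$ contains a point $e=(0,k,p)$ with $k\ne0$.* The orbit consists of the points $\rho^je$ and $\sigma_+\rho^je$ for $j\in\mathbb Z$. Their $x$-components are
$$-k\sin(2j\alpha)\quad\text{and}\quad-k\sin((2j-1)\alpha).$$
These numbers are pairwise distinct because $\alpha/\pi$ is irrational. With $E=\exp(X^\top e)$, it follows that $v_i=\hat v_iE$ and $h_i=\hat h_iE$ for scalars $\hat v_i,\hat h_i$.

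For $1\le l\le r$, let $m_l$ be the index $j$ of the unique point of $\mathcal O$ with $x$-component $p_l$. Put $m_l=0$ if there is no such point. In either case, the part of $(1+\sigma_+)c_i$ on $\{\rho^je\}$ is $\hat c_i\rho^{m_{l_i}}E$ for a scalar $\hat c_i$, and $\hat c_i=0$ implies $c_i=0$.

Let $F_i(\rho)E$ and $G_i(\rho)E$ be the parts of $f_i$ and $g_i$ on $\{\rho^je\}$. Both reflections exchange the two halves of $\mathcal O$, so (3) yields
$$(1+\rho)F_i=\hat h_i-\hat c_i\rho^{m_{l_i}},\qquad(1+\rho^{-1})G_i=2F_i+\hat h_i-\hat v_i .$$
Setting $\rho=-1$ in the first equation gives $\hat c_i=(-1)^{m_{l_i}}\hat h_i$, and hence $F_i=\hat h_iK_{m_{l_i}}$. Setting $\rho=-1$ in the second gives
$$\hat v_i=(2m_{l_i}+1)\hat h_i\qquad(1\le i\le N).$$

If $\hat v_0=0$, induction shows that all $v_i$ and $c_i$ vanish, so the feature is zero. We may thus normalize $\hat v_0=1$. Then $\hat v_i=V_i(m)$ and $\hat h_i=H_i(m)$, and the definition of $v_N$ shows that $m$ is accepted.

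If $H_i(m)\ne0$, then $F_i$ has $|m_{l_i}|$ terms. Since $\sigma_-f_i=f_i$, the component $f_i$ has $2|m_{l_i}|$ frequencies. ∎

### A.3 Proof of Theorem 1

Take $r=q$ and $Q(\mu)=2^{\deg P}P\big(\tfrac{\mu_1-1}2,\dots,\tfrac{\mu_q-1}2\big)$. The program first computes all monomials in $\mu$ of degree at most $\max(1,\deg P)$. Its last step has $l_N=1$, $H_N=Q$ and $H_*=0$, where $Q$ is read as a linear form in these monomials.

Since $\mu_1$ is odd, the program accepts $m$ exactly when $P(m)=0$. For each $l$, the step computing $\mu_l$ has $H_i=1$. Proposition 1 gives the equivalence and the length bound. Sun's theorem gives undecidability for $q=11$. A computable bound on the length would reduce the search for a zero of $P$ to a finite one, so no such bound exists. ∎

### A.4 Smooth solutions of the Laplace problem

**Lemma 2.** *Let $w\in C^\infty(\Omega)$ be harmonic. Suppose it satisfies the homogeneous Dirichlet condition on one wall, and the homogeneous Dirichlet or Neumann condition on the other. Then $w=0$.*

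*Proof.* Each homogeneous Taylor term $w_d$ at the origin is a harmonic polynomial satisfying the same conditions. In the mixed case, (1) gives $\rho w_d=-w_d$, so $w_d=0$ by Lemma 1. In the Dirichlet case $\rho w_d=w_d$, so $w_d$ is a polynomial in $x^2+y^2$ and $s$. It is then both even and odd under $\sigma_+$, and again $w_d=0$. Thus $w$ vanishes to infinite order at the origin.

Let $\Sigma$ be the Lipschitz domain cut out by $\Omega$ on the unit sphere. Take a real orthonormal basis $(\varphi_j)$ of $L^2(\Sigma)$ consisting of weak eigenfunctions of $-\Delta_\Sigma$ with the given boundary conditions, with eigenvalues $\lambda_j\ge0$. By Green's formula, $a_j(R)=\int_\Sigma w(R\omega)\varphi_j(\omega)\,d\omega$ satisfies
$$R^2a_j''+(n-1)Ra_j'-\lambda_ja_j=0 .$$
So $a_j$ is a combination of two distinct real powers of $R$. It vanishes to infinite order at $0$, and hence is zero. ∎

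**Lemma 3.** *For $A=\Delta$ and any program, every $u\in\mathcal S$ is entire. The map $u\mapsto(v_i,c_i)_i$ is a bijection onto the tuples of entire harmonic functions with $\partial_xv_i=0$ and $D_{l_i}c_i=0$.*

*Proof.* Lemma 2 gives $\partial_xv_i=0$ and $D_{l_i}c_i=0$ throughout $\Omega$. Every line in one of these directions meets the interior of $\Omega$ in a half-line. Extending $v_i$ and $c_i$ constantly along the respective lines gives harmonic functions on $\mathbb R^n$, which are entire.

Lemma 1 provides an entire solution with these components. Lemma 2 shows that its $f_i$, and then its $g_i$, agree with those of $u$. Surjectivity also follows from Lemma 1. ∎

### A.5 Proof of Theorem 2

We use the theorem of Weyl (1916): if a nonconstant real polynomial $\psi$ has irrational leading coefficient, then $\frac1L\sum_{\nu=1}^Le^{2\pi\mathrm i\psi(\nu)}\to0$.

**Lemma 4.** *Let finitely many $Q_j\in\mathbb Z[t_1,\dots,t_\ell]$ have pairwise nonconstant differences, and let $R_j\in\mathbb C[t_1,\dots,t_\ell]$. If $\sum_jR_j(t)e^{\mathrm i\alpha Q_j(t)}=0$ on a coset of $2\mathbb Z^\ell$ in $\mathbb Z^\ell$, then all $R_j=0$.*

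*Proof.* Discard the zero $R_j$ and suppose some remain. Let $R_1$ have the largest degree $\delta$. Choose a direction in $2\mathbb Z^\ell$ at which the top-degree parts of all $R_j$, and of all $Q_j-Q_1$ with $j\neq1$, are nonzero. Restrict to a progression in the coset with this direction, indexed by $\nu\geq1$. This preserves all those degrees.

Multiply the identity by $\nu^{-\delta}e^{-\mathrm i\alpha Q_1}$ and average over $\nu\le L$. Each $\nu^{-\delta}R_j$ converges, so by Weyl's theorem the averages with $j\ne1$ tend to zero. The average with $j=1$ has a nonzero limit, a contradiction. ∎

**Step 1: the program.** We use $r=2q+3$ odd multipliers, named $a_1,\dots,a_q,b_0,\dots,b_q,\tau,\eta$. Expand
$$Q=2^{\deg P}P\Big(\frac{a_1-b_0b_1}2,\dots,\frac{a_q-b_0b_q}2\Big)=\sum_{j=1}^J\gamma_jM_j,$$
with $J\ge1$, integers $\gamma_j$, and monomials $M_j$ in $a$ and $b$. Write each $M_j$ as an ordered product of variables. Starting from $V_0=1$, the program proceeds as follows.

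1. For $j=1,\dots,J$, it computes $\tau^j=\tau\cdot\tau^{j-1}$. It then multiplies by the factors of $M_j$ one at a time, reaching $\tau^jM_j$.
2. It computes $U_0=\eta\cdot1$ and $U_j=\tau\cdot S_{j-1}$ for $1\le j\le J$. Here $S_0=U_0$ and $S_j=U_j+\gamma_j\tau^jM_j$ are linear forms in values already computed.
3. Its last step is $V_N=\eta\cdot\tau^J$, with $H_*=S_J$.

By induction, $S_j=\tau^j(\eta+\gamma_1M_1+\dots+\gamma_jM_j)$. So the program accepts exactly when $\tau^JQ=0$. As $\tau$ is odd, this means $Q=0$. The vector $\big((a_j-b_0b_j)/2\big)_j$ ranges over $\mathbb Z^q$, so some input is accepted if and only if $P$ has an integer zero.

By Lemma 3, $v_0$ can be any entire harmonic function independent of $x$. Hence $\mathcal S$ is infinite dimensional and contains a solution with $v_0=y$.

If $P$ has no integer zero, Proposition 1 shows that every feature is trivial. A trivial feature takes equal values at $(2,\pm1,0)$, which proves assertion 2. From now on, fix an integer zero $\xi$ of $P$.

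**Step 2: a family of accepted inputs.** For $t\in\mathbb Z^{q+3}$, put
$$b_j=2t_j+1\ \ (0\le j\le q),\qquad\tau=2t_{q+1}+1,\qquad\eta=2t_{q+2}+1,\qquad a_j=b_0b_j+2\xi_j .$$
This defines an accepted input $m(t)$. Its entries are the coordinates of $t$ and the polynomials $2t_0t_j+t_0+t_j+\xi_j$ for $1\le j\le q$. It has four properties.

- **(i)** The polynomials $1,m_1(t),\dots,m_r(t)$ are linearly independent.
- **(ii)** The functions $1,(-1)^{m_1(t)},\dots,(-1)^{m_r(t)}$ of $t\bmod 2$ are linearly independent.
- **(iii)** The polynomials $V_i(m(t))$, $0\le i<N$, are linearly independent.
- **(iv)** For each $l$, the polynomials $H_i(m(t))$ with $l_i=l$ are linearly independent.

Property (i) holds because each quadratic entry has its own monomial $t_0t_j$. The functions in (ii) are, up to sign, distinct characters of $(\mathbb Z/2)^{q+3}$.

For (iii), treat $\tau,\eta,t_0,\dots,t_q$ as independent variables. Only the $U_j$ involve $\eta$, and the coefficient of $\eta$ in $U_j$ is $\tau^j$. So no $U_j$ occurs in a linear relation. The other values are $1$ and the products of $\tau^j$ with initial segments of $M_j$. Powers of $\tau$ separate different $j$, and for fixed $j$ the segments have strictly increasing degrees in $t_0,\dots,t_q$.

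For a multiplier other than $\eta$, (iv) follows from (iii) and $V_i=\mu_lH_i$. For $\eta$, the two polynomials are $1$ and $\tau^J$.

**Step 3: reduction to homogeneous polynomials.** Let $\mathcal S_d$ be the finite-dimensional space of solutions that are homogeneous polynomials of degree $d$. The PDE and each boundary condition are homogeneous. By Lemma 3, every $u\in\mathcal S$ is therefore the sum of its Taylor terms, which lie in the spaces $\mathcal S_d$. The series converges in the Fréchet topology.

If $u$ is a feature, so is $u(\lambda X)$ for $\lambda\in\mathbb C\setminus\{0\}$. Cauchy's formula in $\lambda$ shows that every homogeneous Taylor term of a feature is a limit of features. It remains to show that the terms of degree $d$ span $\mathcal S_d$.

Let $\Lambda$ be a linear functional on $\mathcal S_d$ that annihilates these terms. By Lemma 3 we can write
$$\Lambda(u)=\sum_{i=0}^{N-1}\Phi_i(\partial)v_i(0)+\sum_{i=1}^N\Psi_i(\partial)c_i(0),$$
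where $\Phi_i,\Psi_i$ are homogeneous polynomials of degree $d$ in $(\zeta_x,\zeta_y,p)$. Using harmonicity, $\partial_xv_i=0$ and $D_{l_i}c_i=0$, we may assume that they have degree at most one in $p_0$ and do not involve $\zeta_x$. We show that they all vanish.

**Step 4: separation.** Apply $\Lambda$ to the degree-$d$ term of the feature in Proposition 1(a), with $k=1$ and $m=m(t)$. Put $\theta=2\alpha m(t)$. Then $p_l=-\sin\theta_l$ for $l\ge1$. The $y$-frequency is $1$ in $v_i$ and $\cos\theta_{l_i}$ in $c_i$.

Both values $p_0=\pm\mathrm i\,(1+\sum_l\sin^2\theta_l)^{1/2}$ are allowed, and they are nonzero. We can therefore treat the coefficients of $p_0^0$ and $p_0^1$ separately, and assume that $\Phi_i,\Psi_i$ are homogeneous polynomials in $(\zeta_y,p_1,\dots,p_r)$.

With $\sin\theta=(\sin\theta_l)_l$, define the trigonometric polynomials
$$\phi_i(\theta)=\Phi_i(1,-\sin\theta),\qquad\psi_i(\theta)=\Psi_i(\cos\theta_{l_i},-\sin\theta).$$
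Write $\phi_{i,\nu}$ and $\psi_{i,\nu}$, $\nu\in\mathbb Z^r$, for their Fourier coefficients. For every $t\in\mathbb Z^{q+3}$ we have
$$\sum_{\nu}\Big[\sum_i\phi_{i,\nu}V_i(m(t))+\sum_l(-1)^{m_l(t)}\sum_{i:\,l_i=l}\psi_{i,\nu}H_i(m(t))\Big]e^{2\mathrm i\alpha\,\nu^\top m(t)}=0 .$$

Fix $t\bmod2$. The signs are then constant, so each bracket is a polynomial in $t$. By (i) and Lemma 4, that polynomial is zero. This holds for every residue of $t$, so (ii) gives the polynomial identities
$$\sum_i\phi_{i,\nu}V_i(m(t))=0,\qquad\sum_{i:\,l_i=l}\psi_{i,\nu}H_i(m(t))=0\quad(1\le l\le r).$$
By (iii) and (iv), all Fourier coefficients vanish. Hence $\phi_i$ and $\psi_i$ vanish for every $\theta\in\mathbb R^r$.

As $\theta$ varies near $0$, the positive multiples of $(1,-\sin\theta)$ fill an open subset of $\mathbb R^{r+1}$. The same holds for $(\cos\theta_l,-\sin\theta)$. Homogeneity now gives $\Phi_i=\Psi_i=0$, so $\Lambda=0$. This proves assertion 1.

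Finally, Sun's theorem with $q=11$ gives undecidability in dimension $n=2q+6=28$. ∎
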